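\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{conjecture}{Conjecture}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Lin}{\mathcal{E}}
\newcommand{\I}{\bar I}
\newcommand{\xs}{x_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}

\title{Multi-material polychromatic tomographic reconstruction:\\ The exact reach of variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lou, Verchand, Fridovich-Keil and Pananjady showed that single-material polychromatic computed tomography (CT) can be solved through a monotone variational inequality, for any scan geometry, convex prior and unbiased noise. They asked for a counterpart with several materials. We determine exactly when one exists. The answer depends on one number $\nu$, which measures how nearly uncorrelated the material path lengths and the mean detector response can be. If $\nu>0$, a state-dependent reweighting of the residuals gives a variational inequality on which the extragradient method, from any initialization, attains the least squares error bound of the linear problem up to a constant. This holds at arbitrarily low dose per ray. It extends to sufficiently oversampled scans in which each ray is measured in only one random energy window. We prove that $\nu>0$ for objects of any thickness under explicit conditions on the detector. If $\nu=0$, every algorithm that uses the prior through polynomially many projections loses a polynomial factor. Under a bipartite planted clique conjecture, so does every polynomial-time algorithm. This second case already occurs for a stably invertible model with two materials.
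\end{abstract}

\section{Introduction and methodology}

Spectral CT records X-ray transmission in several energy windows in order to tell materials apart~\cite{AM}. Global recovery guarantees for the nonlinear reconstruction problem, however, have so far concentrated on a single unknown material~\cite{FK,CW,LVFP,Kim}. The EXACT algorithm of Lou et al.~\cite{LVFP} allows any projection matrix, any convex constraint and any unbiased noise. It relies on the fact that transmission decreases as material is added. With two materials the corresponding operator is not monotone, and those authors name the multi-material problem as their most important open question.

We work with their multi-material forward model,
\begin{equation}\label{model}
\E[y_i]=\I\,H(\xs^\top a_i),\qquad H_\omega(z)=\sum_{j=1}^W s_{\omega,j}\exp(-\ip{\mu_j}{z}),\qquad i\in[n],\ \omega\in[K].
\end{equation}
The ingredients are as follows.
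\begin{itemize}
\item The unknown $\xs\in\R^{d\times M}$ lists the densities of $M$ materials in $d$ voxels.
\item The vector $a_i\in\R^d$ is row $i$ of the projection matrix $A$. Thus $z_i(x):=x^\top a_i\in\R^M$ lists the path lengths of ray $i$ through the materials.
\item The response $y_i\in\R^K$ lists the counts of ray $i$ in $K$ windows, and $\I>0$ is the dose per ray.
\item The attenuation vectors $\mu_j\in(0,\infty)^M$ and the weights $s_{\omega,j}\ge0$ are known. Each window has some positive weight, and $\sum_{\omega,j}s_{\omega,j}=1$.
\end{itemize}

\subsection{Comparison with ray-by-ray decomposition}

The classical procedure inverts $H$ on each ray and then solves a linear problem~\cite{AM}. Conditions and algorithms for the first step are given in~\cite{BT,BGT}. Inverting a noisy observation creates a bias that additional rays do not remove. The step is meaningless when most rays record no photon, and impossible when each ray is observed in only one window. One-step methods fit all rays jointly and avoid these difficulties, but they lead to nonconvex problems. As we will see, invertibility of $H$ does not suffice to make those problems tractable.

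\subsection{Formal model and approach}

Fix a compact box $\Z\subset[0,\infty)^M$ of admissible path lengths, with nonempty interior. We call $(H,\Z)$ the \emph{spectral model}. It stays fixed while the geometry, the prior, the dose and the noise vary. Write $z_i^\star=z_i(\xs)$.

\begin{assumption}\label{a:basic}
The set $X\subset\R^{d\times M}$ is compact and convex, contains $\xs$, and satisfies $z_i(x)\in\Z$ for all $x\in X$ and $i\in[n]$. The noise vectors $\xi_i=y_i/\I-H(z_i^\star)$ are independent, with mean zero and finite variance.
\end{assumption}

By \emph{Poisson noise} we mean that all counts $y_{i,\omega}$ are independent Poisson variables.

Our approach gives up monotonicity. It is enough for an operator to point away from the truth at every trial point, and the way it combines the windows may depend on that point. Call $B:\Z\to\R^{M\times K}$ a \emph{gain with margin $\alpha$} if $\|B(z)\|\le1$ and
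\begin{equation}\label{gain}
\ip{B(z)\,[H(z')-H(z)]}{z-z'}\ \ge\ \alpha\|z-z'\|^2\qquad\text{for all }z,z'\in\Z .
\end{equation}
Here $z$ plays the role of the trial point and $z'$ that of the truth. Given a gain, set
\begin{equation}\label{op}
F(x)=\frac1n\sum_{i=1}^n a_i\,\big[B(z_i(x))\,\big(y_i/\I-H(z_i(x))\big)\big]^\top .
\end{equation}
Starting from any $x_1\in X$, run the extragradient method~\cite{Korp} for the variational inequality defined by $F$ and $X$:
\begin{equation}\label{eg}
x_{t+0.5}=\mathcal P_X\big(x_t-\gamma F(x_t)\big),\qquad x_{t+1}=\mathcal P_X\big(x_t-\gamma F(x_{t+0.5})\big).
\end{equation}
For $M=K=1$ and $B\equiv1$, this is EXACT.

Whether a gain with positive margin exists is decided by
\begin{equation}\label{nu}
\nu:=\inf_\rho\ \frac{\|\Cov_\rho(z,H(z))\|}{\Var_\rho(z)} .
\end{equation}
The infimum runs over distributions $\rho$ on $\Z$ other than point masses. The covariance is an $M\times K$ matrix, and $\Var_\rho(z)=\E\|z-\E z\|^2$.

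\subsection{Additional notation}

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $e_\omega$ is a coordinate vector, and $\mathcal P_X$ is the Euclidean projection onto $X$. We put $\Sigma=A^\top A/n$ and $\|x\|_\Sigma^2=\|Ax\|^2/n$. The orthogonal projector onto the column space of $A$ is $\Pi$. The average of the Jacobian of $H$ over the segment from $z$ to $z'$ is $J(z,z')\in\R^{K\times M}$. It is bounded and Lipschitz on $\Z^2$, and $H(z')-H(z)=J(z,z')(z'-z)$. Unless stated otherwise, the positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on the spectral model and may differ between occurrences.

\subsection{Contributions and comparison to related work}

\begin{enumerate}
\item \textbf{An exact criterion and a globally convergent algorithm.} The best possible margin equals $\nu$ (Theorem~\ref{t:dual}). When $\nu>0$, iteration~\eqref{eg} attains the error bound of the linear problem for every geometry, prior and noise law (Theorem~\ref{t:alg}).

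The guarantee in~\cite{LVFP} concerns one material. The ADMM analysis in~\cite{BS} allows several, but assumes restricted strong convexity. Estimation by variational inequalities goes back to~\cite{KKKS,JN}, and it is known that a one-point (Minty) condition can replace monotonicity~\cite{DL,ZLX}. State-dependent weights on residuals are familiar from quasi-likelihood, and preconditioning across windows is used for spectral CT in~\cite{PNH}. Our contribution is to characterize when some choice of weights works globally. The covariance condition is similar in spirit to the weak learning condition for multicalibration in~\cite{GH}.

\item \textbf{Detectors that meet the criterion.} We prove $\nu>0$ for two materials with arbitrarily overlapping windows in a suitable energy band. We also prove it for any number of materials with narrow enough windows (Theorem~\ref{t:det}). Neither condition restricts the thickness of the object or the shape of the source spectrum.

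\item \textbf{One window per ray.} If each ray is measured in one random window, the guarantee persists under a leverage condition on $A$, and noiseless recovery is exact (Theorem~\ref{t:one}). Such data are called geometrically inconsistent, and algorithms for them are developed in~\cite{GC,ZC}. To our knowledge, earlier analyses require a nearby initial point or limit the variation of the Jacobian.

\item \textbf{A converse for every spectral model.} When $\nu=0$, no efficient method of any kind has such a guarantee (Theorem~\ref{t:hard}). This is unconditional for methods that use $X$ through projections. For arbitrary polynomial-time methods it rests on a planted clique conjecture.

Chen and Pananjady~\cite{CP} prove NP-hardness for two materials observed in one window, where $H$ is not injective. Our obstruction also occurs for stably invertible $H$, and it applies to every model that Theorem~\ref{t:alg} does not cover. Vanishing correlations are a known source of hardness for Gaussian designs~\cite{Dam} and in multiclass learning~\cite{DMRT}. Our reduction uses the Gaussianization of~\cite{MW,BBH} and the Bernoulli rotations of~\cite{BB}. We build the rotation from posterior samples, which lets one reduction handle every $H$.
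\end{enumerate}

\section{Theoretical results}

Our first theorem is an alternative: either a gain exists, or there are distributions under which the path lengths are almost uncorrelated with the response.

\begin{theorem}\label{t:dual}
For every spectral model, the following hold.

(a) The largest margin of a gain is $\nu$.

(b) If $\nu>0$, there is a Lipschitz gain with margin $\nu/2$.

(c) If $\nu=0$, then for all small $\epsilon>0$ there is a distribution $\rho_\epsilon$ on at most $2MK+3$ points of $\Z$ such that
\[
\Var_{\rho_\epsilon}(z)=\epsilon^2(1+O(\epsilon))\qquad\text{and}\qquad\|\Cov_{\rho_\epsilon}(z,H(z))\|=O(\epsilon^3).
\]
\end{theorem}

Theorem~\ref{t:dual} is proved in Section~\ref{s:dual}. The gain in (b) interpolates the solutions of finitely many nearest-point problems in $\R^{M\times K}$. It is computed once per spectral model and does not involve $A$, $X$ or the data.

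To describe the statistical error, let $g_1,\dots,g_n\sim\mathcal N(0,I_M)$ be independent of each other and of the noise, and define
\begin{equation}\label{lin}
\Lin:=\E\sup_{x\in X}\Big\{\frac2n\sum_{i=1}^n\|\xi_i\|\ip{g_i}{z_i(x)-z_i^\star}-\|x-\xs\|_\Sigma^2\Big\}.
\end{equation}
This is the offset complexity~\cite{LRS} of the \emph{linear} model with observations $z_i^\star+\|\xi_i\|g_i$. The usual argument bounds the risk of constrained least squares in that model by $4\Lin$.

\begin{example}\label{e:lin}
Without noise, $\Lin=0$. If $\E\|\xi_i\|^2\le\sigma^2$ for all $i$, then $\Lin\le\sigma^2M\operatorname{rank}(A)/n$. In particular, Poisson noise gives $\Lin\le dM/(n\I)$. If $\|\xi_i\|\le\sigma$ for all $i$, then $M\operatorname{rank}(A)$ can be replaced by the statistical dimension of the cone generated by $A(X-\xs)$. These claims are checked in Appendix~\ref{s:ex}. \hfill$\clubsuit$
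\end{example}

\begin{theorem}\label{t:alg}
Let $\nu>0$ and let $B$ be the gain from Theorem~\ref{t:dual}(b). Under Assumption~\ref{a:basic}, run~\eqref{eg} with $\gamma=1/(2L)$, where
\[
L=C\lambda_{\max}(\Sigma)\big(1+\max_i\|y_i\|/\I\big).
\]
There is a random variable $\Xi\ge0$ with $\E\,\Xi\le C\Lin$ such that the following hold for all $x_1\in X$ and $T\ge1$.

(a) The average $\bar x_T=T^{-1}\sum_{t=1}^Tx_{t+0.5}$ satisfies
\[
\|\bar x_T-\xs\|_\Sigma^2\le\frac{8L\|x_1-\xs\|^2}{\nu T}+\Xi .
\]

(b) Suppose that $\|x-\xs\|_\Sigma^2\ge\lambda\|x-\xs\|^2$ for all $x\in X$, where $0<\lambda\le\lambda_{\max}(\Sigma)$. Then
\[
\|x_{T+1}-\xs\|^2\le\Big(1-\frac{\nu\lambda}{16L}\Big)^T\|x_1-\xs\|^2+\frac{2\,\Xi}{\lambda}.
\]
\end{theorem}

The proof is in Section~\ref{s:alg}. Part (a) requires no conditioning of $A$, so it applies to any discretized Radon transform. Part (b) needs an eigenvalue bound only along directions from $\xs$ into $X$, which is compatible with $n<d$.

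Under Poisson noise, the statistical error in (a) is at most $Cd/(n\I)$ in expectation. This bound depends only on the total photon budget $n\I$, however thinly the budget is spread. The dose fractionation principle~\cite{HH} therefore holds for an efficient multi-material algorithm whenever $\nu>0$.

\subsection{Detectors with positive margin}

The support of window $\omega$ is $\{j:s_{\omega,j}>0\}$. We give two sufficient conditions for $\nu>0$. In each, windows that are not mentioned are arbitrary.

\begin{assumption}[Two materials, overlapping windows]\label{a:two}
We have $M=2$. The wavelengths in the supports of windows $1$ and $2$ have distinct energies $E_j\in[E_-,E_+]$. On the union of these supports, the ratio $s_{2,j}/s_{1,j}\in[0,\infty]$ is nondecreasing in energy and not constant. For these wavelengths, $\mu_j=f_1(E_j)b_1+f_2(E_j)b_2$, where $b_1,b_2$ is a basis of $\R^2$. The functions $f_1,f_2$ are positive and $C^1$ on $[E_-,E_+]$, and on that interval
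\[
f_1'<0,\qquad f_2'/f_1'\ \text{is strictly increasing},\qquad \max f_2'/f_1'<\min f_2/f_1 .
\]
\end{assumption}

\begin{example}
Take the photoelectric law $f_1=E^{-3}$ and a power law $f_2=E^{-\beta}$, $0<\beta<3$, for Compton scattering. Then $f_2'/f_1'=(\beta/3)E^{3-\beta}$ and $f_2/f_1=E^{3-\beta}$. The three conditions reduce to $E_+/E_-<(3/\beta)^{1/(3-\beta)}$. For the representative value $\beta=0.2$, the band from $50$ to $130$ keV qualifies. \hfill$\clubsuit$
\end{example}

\begin{assumption}[Any number of materials]\label{a:many}
There are a basis $b_1,\dots,b_M$ of $\R^M$ and a number $\bar r\ge1$ with the following property. For each $\omega\in[M]$ and each $j$ in the support of window $\omega$,
\[
\mu_j=r_j\Big(b_\omega+\sum_{l\ne\omega}\epsilon_{jl}b_l\Big),\qquad 1\le r_j\le\bar r,\qquad\sum_{l\neq\omega}|\epsilon_{jl}|\le\frac1{4M\bar r}.
\]
\end{assumption}

Assumption~\ref{a:many} always holds when $M=1$. In general, choose $M$ energies at which the attenuation vectors are continuous and linearly independent. Sufficiently narrow windows around these energies satisfy the assumption, and the required width depends only on the materials.

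\begin{theorem}\label{t:det}
Under Assumption~\ref{a:two} or Assumption~\ref{a:many}, there is $c_H>0$, depending only on $H$, such that for every box $\Z$,
\[
\nu\ge c_He^{-2\vartheta},\qquad\text{where }\vartheta=\max_{j\in[W],\,z\in\Z}\ip{\mu_j}{z}.
\]
\end{theorem}

Section~\ref{s:det} contains the proof. The result is not a perturbation of the monochromatic case, since beam hardening may change the spectrum within a window by an arbitrarily large factor. An exponential dependence on $\vartheta$ is already present for one material~\cite[Theorem 2]{LVFP}.

\subsection{One window per ray}

Suppose now that only $y_{i,\omega_i}$ is recorded on ray $i$. The indices $\omega_i$ are independent, uniform on $[K]$, and independent of the noise. A ``window'' may here equally be a source spectrum or a filter. In~\eqref{op}, we replace the residual of ray $i$ by
\begin{equation}\label{onewin}
K\big(y_{i,\omega_i}/\I-H_{\omega_i}(z_i(x))\big)e_{\omega_i}.
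\end{equation}

\begin{theorem}\label{t:one}
Suppose that $\nu>0$, Assumption~\ref{a:basic} holds, $A\ne0$ and $n\ge2$. Assume that the largest leverage $h=\max_i\Pi_{ii}$ satisfies $h\le c/\log^3n$. With probability at least $1-2n^{-10}$ over $(\omega_i)$, Theorem~\ref{t:alg} holds for the modified operator, with $y_i$ replaced by $y_{i,\omega_i}$ and $\xi_i$ by $K\xi_{i,\omega_i}e_{\omega_i}$.
\end{theorem}

This is proved in Section~\ref{s:one}. Suppose that $A$ has rank $d$ and its leverages are of order $d/n$. Then $n\ge Cd\log^3n$ noiseless scalar measurements suffice for linear convergence to $\xs$ from any initialization. Yet when $M\ge2$, no single ray determines its own path lengths.

\subsection{Hardness when the margin vanishes}

Call $H$ \emph{stably invertible} if $\|H(z)-H(z')\|\ge c\|z-z'\|$ on $\Z$. This property suffices statistically, but it does not imply $\nu>0$.

\begin{proposition}\label{p:gap}
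(a) If $H$ is stably invertible and Assumption~\ref{a:basic} holds, then a global minimizer $\hat x$ of $\sum_i\|y_i/\I-H(z_i(x))\|^2$ over $X$ satisfies $\E\|\hat x-\xs\|_\Sigma^2\le C\Lin$.

(b) There is a stably invertible spectral model with two materials, two disjoint windows and six wavelengths for which $\nu=0$.
\end{proposition}

See Appendix~\ref{s:gap} for the proof. For the lower bound we consider instances with $A=I_n$, Poisson noise and $n^{-1/3}\le\I\le1$. The geometry is then nonnegative and perfectly conditioned. Call an algorithm \emph{competitive} on a class of such instances if
\begin{equation}\label{comp}
\E\|\hat x-\xs\|_\Sigma^2\le n^{1/50}\,(\Lin+1/n)
\end{equation}
on every instance of the class with $n$ sufficiently large. One class of interest consists of the dictionary priors
\begin{equation}\label{dict}
X=\big\{x\in\Z^n:\ \|x-w\|_\infty\le1/n\ \text{for some }w\in\conv(D_1,\dots,D_p)\big\},
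\end{equation}
where $D_1,\dots,D_p\in\R^{n\times M}$ are part of the input. Projection onto such a set is a convex quadratic program.

We use a weak form of the $k$-part bipartite planted clique conjecture~\cite[Conjecture 2.3]{BB}. As is customary, real arithmetic and sampling from explicit univariate laws have unit cost.

\begin{conjecture}\label{conj}
Split the rows of an $n\times p$ matrix into $k$ known blocks of equal size. Under the null, the entries are independent fair bits. Under the alternative, one row of each block and a set $S$ of columns of given size are chosen uniformly, and the entries in the resulting submatrix are set to one. Suppose that $n$ and $p$ are polynomially related, and that $k\le n^{1/2-\eta}$ and $|S|\le p^{1/2-\eta}$ for a fixed $\eta>0$. Then no randomized polynomial-time test has both error probabilities tending to zero.
\end{conjecture}

\begin{theorem}\label{t:hard}
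Fix any spectral model with $\nu=0$.

(a) No algorithm that accesses $X$ only through at most $\exp(n^{1/3})$ evaluations of $\mathcal P_X$ is competitive on the class of all convex priors. This holds regardless of its other computations.

(b) Under Conjecture~\ref{conj}, no randomized polynomial-time algorithm is competitive on the dictionary priors~\eqref{dict}.
\end{theorem}

The proof occupies Section~\ref{s:hard}. To compare the two cases, suppose instead that $\nu>0$. On the same instances we have $\lambda_{\max}(\Sigma)=1/n$, $\|x_1-\xs\|^2\le Cn$ and $\E\max_i\|y_i\|/\I\le n$. By Theorem~\ref{t:alg}(a), $n^2$ iterations then achieve~\eqref{comp} with a constant in place of $n^{1/50}$. So, in either computational model, if any efficient algorithm is always within $n^{1/50}$ of the linear bound, then iteration~\eqref{eg} is always within a constant of it.

\section{Proofs}

Three auxiliary lemmas, numbered \ref{l:comp}, \ref{l:samp} and~\ref{l:post}, are proved in Appendix~\ref{s:aux}.

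\subsection{Proof of Theorem~\ref{t:dual}}\label{s:dual}

For $z\ne z'$ and $e=(z'-z)/\|z'-z\|$, define
\[
\Gamma(z,z')=\frac{(z-z')[H(z')-H(z)]^\top}{\|z-z'\|^2}=-ee^\top J(z,z')^\top .
\]
Condition~\eqref{gain} says that $\ip{B(z)}{\Gamma(z,z')}\ge\alpha$. Let $\mathcal C(z)$ be the closed convex hull of $\{\Gamma(z,z'):z'\in\Z,\ z'\ne z\}$, and let $\nu(z)$ be its distance from the origin. Then
\[
\nu(z)=\max_{\|B\|\le1}\ \min_{\Gamma\in\mathcal C(z)}\ip B\Gamma .
\]
A maximizer $B_0(z)$ is the normalized nearest point of $\mathcal C(z)$ to the origin, or zero if $\nu(z)=0$. The largest margin is therefore $\inf_z\nu(z)$.

\paragraph{Part (a).} If $\rho$ has mean $\bar z$, then
\[
\Cov_\rho(z,H(z))=\E\big[(z-\bar z)(H(z)-H(\bar z))^\top\big]=-\E\big[\|z-\bar z\|^2\,\Gamma(\bar z,z)\big].
\]
Hence $-\Cov_\rho/\Var_\rho\in\mathcal C(\bar z)$, and $\nu\ge\inf_z\nu(z)$.

Conversely, take a finite convex combination $\Gamma=\sum_l\lambda_l\Gamma(z,z_l)$. For small $t>0$, put mass $t\lambda_l/\|z_l-z\|^2$ at each $z_l$ and the remaining mass at $z$. This distribution has variance $t+o(t)$ and covariance $-t\Gamma+o(t)$. Thus $\nu\le\|\Gamma\|$, and so $\nu\le\nu(z)$ for every $z$.

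\paragraph{Part (b).} Let $z_0$ be an interior point of $\Z$. Then $\mathcal C(z_0)$ contains $-ee^\top J(z_0,z_0)^\top$ for every unit vector $e$. Let $z\in\Z$ satisfy $\|z-z_0\|\le\delta\le1/4$. We claim that each $\Gamma(z,z')$ is within $C\sqrt\delta$ of $\mathcal C(z_0)$.

If $\|z'-z\|\le\sqrt\delta$, compare it with $-ee^\top J(z_0,z_0)^\top$ and use that $J$ is Lipschitz. Otherwise compare it with $\Gamma(z_0,z')$. The two unit vectors differ by at most $2\sqrt\delta$, and the two averaged Jacobians by at most $C\delta$. This proves the claim.

Choose $\delta$ with $C\sqrt\delta\le\nu/2$. Then $\ip{B_0(z_0)}{\Gamma(z,z')}\ge\nu/2$ whenever $\|z-z_0\|\le\delta$. Take a finite $\delta/2$-net of $\Z$ consisting of interior points $z_0$. Let $B(z)$ be the average of the matrices $B_0(z_0)$ with weights proportional to $(\delta-\|z-z_0\|)_+$. The sum of these quantities is at least $\delta/2$, so $B$ is Lipschitz. Averaging preserves both the norm bound and the margin $\nu/2$.

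\paragraph{Part (c).} If $\nu=0$, there are points $z^{(t)}$ and convex combinations of matrices $\Gamma(z^{(t)},z_l^{(t)})$ that tend to zero. By Carath\'eodory's theorem, $MK+1$ terms suffice. Along a subsequence the weights, the points and the unit vectors converge. After dropping terms of weight zero, we obtain
\begin{equation}\label{limit}
\sum_l\lambda_l\,v_lv_l^\top J(z_0,z_l)^\top=0,\qquad\sum_l\lambda_l=1,\qquad\|v_l\|=1 .
\end{equation}
Here $v_l=(z_l-z_0)/\|z_l-z_0\|$ whenever $z_l\ne z_0$.

Move $z_0$ by $O(\epsilon)$ toward the center of $\Z$, to a point $z_\epsilon$ whose closed $\epsilon$-ball lies in $\Z$. Define $\rho_\epsilon$ as follows.
\begin{itemize}
\item If $z_l\ne z_0$, put mass $\lambda_l\epsilon^2/\|z_l-z_0\|^2$ at $z_l$.
\item If $z_l=z_0$, put mass $\lambda_l/2$ at each of $z_\epsilon\pm\epsilon v_l$.
\end{itemize}
For small $\epsilon$ these masses sum to at most one. Put the remainder at $z_\epsilon$. Then $\E[z-z_\epsilon]=O(\epsilon^2)$ and $\E\|z-z_\epsilon\|^2=\epsilon^2(1+O(\epsilon))$, so that $\E[H(z)-H(z_\epsilon)]=O(\epsilon)$. Moreover, $\E[(z-z_\epsilon)(H(z)-H(z_\epsilon))^\top]$ equals $\epsilon^2$ times the first sum in~\eqref{limit}, plus $O(\epsilon^3)$. Centering gives both claims. \qed

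\subsection{Proof of Theorem~\ref{t:alg}}\label{s:alg}

Because the gain depends on $x$, the noise enters nonlinearly. The next lemma compares it with the linear case.

\begin{lemma}\label{l:comp}
Let $\phi_i:\Z\to\R^K$ be deterministic and $\ell$-Lipschitz, with $\ell\ge1$ and $\phi_i(z_i^\star)=0$. Under Assumption~\ref{a:basic},
\[
\E\sup_{x\in X}\Big\{\frac1n\sum_i\ip{\xi_i}{\phi_i(z_i(x))}-\|x-\xs\|_\Sigma^2\Big\}\le2\ell^2\Lin .
\]
\end{lemma}

\paragraph{One-point inequality.} Let $\Xi$ be the supremum in Lemma~\ref{l:comp} for $\phi_i(z)=-(8/\nu)B(z)^\top(z-z_i^\star)$. These maps are $C$-Lipschitz, so $\E\,\Xi\le C\Lin$. Write $z_i=z_i(x)$. By~\eqref{gain}, with a factor of two to spare,
\begin{equation}\label{signal}
\frac1n\sum_i\ip{B(z_i)[H(z_i^\star)-H(z_i)]}{z_i-z_i^\star}\ge\frac\nu4\|x-\xs\|_\Sigma^2 .
\end{equation}
The remaining part of $\ip{F(x)}{x-\xs}$ is $-\frac{\nu}{8n}\sum_i\ip{\xi_i}{\phi_i(z_i)}$, which is at least $-\frac\nu8(\|x-\xs\|_\Sigma^2+\Xi)$. Therefore
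\begin{equation}\label{minty}
\ip{F(x)}{x-\xs}\ge\frac\nu8\big(\|x-\xs\|_\Sigma^2-\Xi\big)\qquad\text{for all }x\in X .
\end{equation}

\paragraph{Lipschitz constant.} Each map $z\mapsto B(z)(y_i/\I-H(z))$ is Lipschitz with constant $L_0=C(1+\max_i\|y_i\|/\I)$, where we take $C\ge\nu$. By Cauchy--Schwarz,
\[
\ip{F(x)-F(x')}v\le L_0\|x-x'\|_\Sigma\|v\|_\Sigma\qquad\text{for all }v\in\R^{d\times M}.
\]
Hence $F$ is $L$-Lipschitz on $X$.

\paragraph{The iteration.} This part is standard. Put $w=x_{t+0.5}$. The optimality conditions for the two projections, and the Lipschitz bound, give
\begin{align*}
2\gamma\ip{F(w)}{x_{t+1}-\xs}&\le\|x_t-\xs\|^2-\|x_{t+1}-\xs\|^2-\|x_{t+1}-x_t\|^2,\\
2\gamma\ip{F(x_t)}{w-x_{t+1}}&\le\|x_{t+1}-x_t\|^2-\|w-x_{t+1}\|^2-\|w-x_t\|^2,\\
2\gamma\ip{F(w)-F(x_t)}{w-x_{t+1}}&\le\tfrac14\|w-x_t\|^2+\|w-x_{t+1}\|^2 .
\end{align*}
Add them and apply~\eqref{minty} at $w$:
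\begin{equation}\label{step}
\|x_{t+1}-\xs\|^2\le\|x_t-\xs\|^2-\tfrac34\|w-x_t\|^2-\frac{\nu}{8L}\big(\|w-\xs\|_\Sigma^2-\Xi\big).
\end{equation}
Summing over $t$ and using convexity of $\|\cdot\|_\Sigma^2$ proves (a).

For (b), let $\eta=\nu\lambda/(8L)\le1/8$. Since $\|w-\xs\|^2\ge\frac12\|x_t-\xs\|^2-\|w-x_t\|^2$, inequality~\eqref{step} yields
\[
\|x_{t+1}-\xs\|^2\le(1-\eta/2)\|x_t-\xs\|^2+\eta\,\Xi/\lambda .
\]
Iterating this bound proves (b). \qed

\subsection{Proof of Theorem~\ref{t:det}}\label{s:det}

A gain is hard to write down directly. The covariance in~\eqref{nu} is easier to handle, because it is a combination of gradients of one convex function. Put $\mu_0=0$.

\begin{lemma}\label{l:cert}
Suppose that for every total order $\prec$ on $\{0,\dots,W\}$ that begins with $0$, there are vectors $v_\omega\in\R^M$ and numbers $c_{jl}\ge0$ such that
\begin{equation}\label{cert}
\sum_\omega s_{\omega,j}v_\omega=\sum_{l\prec j}c_{jl}(\mu_j-\mu_l)\qquad\text{for all }j\in[W].
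\end{equation}
Suppose also that, for each order, the vectors $\mu_j-\mu_l$ with $c_{jl}>0$ span $\R^M$. Then $\nu\ge c_He^{-2\vartheta}$.
\end{lemma}

\begin{proof}
Let $z\sim\rho$ have mean $\bar z$. Put $u=z-\bar z$ and $\Lambda(\mu)=\E e^{-\ip\mu u}$. Jensen's inequality gives $\Lambda\ge\Lambda(0)$, so we may order the indices by increasing $\Lambda(\mu_j)$ with $0$ first. On $\conv(\mu_0,\dots,\mu_W)$ we have $\nabla^2\Lambda\succeq e^{-\vartheta}\E[uu^\top]$. For $l\prec j$, a Taylor expansion at $\mu_j$ therefore gives
\[
\ip{\nabla\Lambda(\mu_j)}{\mu_j-\mu_l}\ge\Lambda(\mu_j)-\Lambda(\mu_l)+\tfrac12e^{-\vartheta}\,\E\ip{u}{\mu_j-\mu_l}^2\ge\tfrac12e^{-\vartheta}\,\E\ip{u}{\mu_j-\mu_l}^2 .
\]
Also, $-\Cov_\rho(z,H_\omega(z))=\sum_js_{\omega,j}e^{-\ip{\mu_j}{\bar z}}\nabla\Lambda(\mu_j)$. Pair this with $v_\omega$, sum over $\omega$, and use~\eqref{cert}:
\[
-\sum_\omega\ip{v_\omega}{\Cov_\rho(z,H_\omega(z))}\ge\tfrac12e^{-2\vartheta}\sum_{l\prec j}c_{jl}\,\E\ip u{\mu_j-\mu_l}^2 .
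\]
By the spanning hypothesis, the last sum is at least a positive multiple of $\E\|u\|^2$. That multiple and the vectors $v_\omega$ depend only on $H$ and the order. There are finitely many orders, so Cauchy--Schwarz finishes the proof.
\end{proof}

We now fix an order and verify the hypothesis of the lemma. Vectors $v_\omega$ that are not specified are zero.

\paragraph{Under Assumption~\ref{a:two}.} Let $k$ be the first index, in the given order, in the union of the two supports. Put $m=f_2'(E_k)/f_1'(E_k)$ and $\psi=f_2-mf_1$. By assumption, $\psi$ is positive. Since $\psi'=f_1'\,(f_2'/f_1'-m)$, it has a strict maximum at $E_k$. Thus $t_j=\psi(E_j)/\psi(E_k)$ lies in $(0,1)$ for every other $j$ in the supports. With $v=-(b_1+mb_2)$, comparing coordinates gives
\begin{equation}\label{tangent}
(1-t_j)\mu_j+t_j(\mu_j-\mu_k)=\frac{f_1(E_k)f_2(E_j)-f_1(E_j)f_2(E_k)}{\psi(E_k)}\,v .
\end{equation}
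We have $(f_2/f_1)'=(f_1'/f_1)(f_2'/f_1'-f_2/f_1)>0$. So the coefficient of $v$ has the strict sign of $E_j-E_k$, and $\mu_j,\mu_k$ are linearly independent.

Take $v_1=-s_{2,k}v$ and $v_2=s_{1,k}v$. The left side of~\eqref{cert} is then $\sigma_jv$, where $\sigma_j=s_{1,k}s_{2,j}-s_{2,k}s_{1,j}$. By monotonicity of the ratio, $\sigma_j$ is zero or has the sign of $E_j-E_k$. It is nonzero for some $j$, because the ratio is not constant. For each such $j$, equation~\eqref{tangent} writes $\sigma_jv$ as a strictly positive combination of $\mu_j-\mu_0$ and $\mu_j-\mu_k$. These two vectors span $\R^2$.

\paragraph{Under Assumption~\ref{a:many}.} Put $\delta=1/(4M\bar r)$. The supports of windows $1,\dots,M$ are disjoint, because the largest coordinate of $\mu_j$ in the basis $(b_l)$ identifies its window. Let $j_l$ be the first index in the support of window $l$. Choose $\omega$ so that $j_\omega$ is the last of $j_1,\dots,j_M$. Then $j_l\prec j$ for all $l\ne\omega$ and all $j$ in the support of window $\omega$.

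Let $b_\omega'=b_\omega$, and let $b_l'=\mu_{j_l}/r_{j_l}$ for $l\ne\omega$. The matrix expressing $(b_l')$ in the basis $(b_l)$ is within $\delta$ of the identity in the $\ell_1$ operator norm, so $(b_l')$ is a basis. For $j$ in the support of window $\omega$, the coordinates of $\mu_j/r_j$ in this basis are $e_\omega+\eta_j$, where $\|\eta_j\|_1\le\delta/(1-\delta)\le4\delta/3$. Take $v_\omega=b_\omega-2\delta\sum_{l\ne\omega}b_l'$. Comparing coordinates gives
\[
r_j(1+\eta_{j\omega})\,v_\omega=\Big(1-\sum_{l\ne\omega}t_{jl}\Big)\mu_j+\sum_{l\ne\omega}t_{jl}(\mu_j-\mu_{j_l}),\qquad t_{jl}=\frac{r_j}{r_{j_l}}\big[\eta_{jl}+2\delta(1+\eta_{j\omega})\big].
\]
Each bracket is at least $2\delta-\|\eta_j\|_1>0$, and $\sum_lt_{jl}\le\frac83M\bar r\delta<1$. So $v_\omega$ is a strictly positive combination of $\mu_j-\mu_0$ and the vectors $\mu_j-\mu_{j_l}$. These span $\R^M$ because $1+\eta_{j\omega}>0$. \qed

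\subsection{Proof of Theorem~\ref{t:one}}\label{s:one}

\begin{lemma}\label{l:samp}
Under the hypotheses of Theorem~\ref{t:one}, the following holds with probability at least $1-2n^{-10}$. For all $x\in X$, with $z_i=z_i(x)$,
\[
\frac Kn\sum_i\ip{B(z_i)e_{\omega_i}}{z_i-z_i^\star}\big[H_{\omega_i}(z_i^\star)-H_{\omega_i}(z_i)\big]\ge\frac\nu4\|x-\xs\|_\Sigma^2 .
\]
\end{lemma}

Condition on an assignment $(\omega_i)$ for which this holds. The lemma is inequality~\eqref{signal} for the residuals~\eqref{onewin}. The vectors $K\xi_{i,\omega_i}e_{\omega_i}$ are independent and centered, and the Lipschitz bound changes only by a constant factor. The rest of Section~\ref{s:alg} applies unchanged. \qed

\subsection{Proof of Theorem~\ref{t:hard}}\label{s:hard}

At low dose, a small covariance means that the counts barely move the posterior mean of the path lengths.

\begin{lemma}\label{l:post}
Let $z\sim\rho$. Given $z$, let $y$ have independent Poisson entries with means $\I H_\omega(z)$, where $\I\le1$. Then
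\[
\tau^2:=\E\big\|\E[z\mid y]-\E z\big\|^2\le C\big(\I\,\|\Cov_\rho(z,H(z))\|^2+\I^2\big).
\]
\end{lemma}

Let $q$ be a large integer, and set
\[
\rho=\rho_{1/q},\qquad\I=q^{-6},\qquad m=q^{12},\qquad k=q^{11},\qquad n=km=q^{23}.
\]
Translate coordinates so that $\rho$ has mean zero; the box $\Z$ and the map $H$ are translated accordingly. We use three facts.

First, Theorem~\ref{t:dual}(c) and Lemma~\ref{l:post} give $\tau^2\le C/m$.

Second, two conditionally independent draws $z,z'$ from the posterior given $y$ satisfy $\E\|z-z'\|^2=2(\Var_\rho(z)-\tau^2)=(2+o(1))q^{-2}$. For $N\ge m$ independent copies of $(y,z,z')$, Hoeffding's inequality gives
\begin{equation}\label{sep}
\Pr\Big\{\sum_{i=1}^N\|z_i-z_i'\|^2<Nq^{-2}\Big\}\le e^{-cq^8}.
\end{equation}

Third, let $G$ be the matrix with rows $\|\xi_i\|g_i$. Dropping the quadratic term in~\eqref{lin} shows that
\begin{equation}\label{width}
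\Lin\le\frac2n\,\E\sup_{x\in X}\ip Gx,\qquad\text{where }\E\|\xi_i\|^2\le1/\I .
\end{equation}
Note that $n^{1/50}=q^{0.46}$ and $n\I=q^{17}$.

\subsubsection{Proof of part (a)}

We hide the signal behind a ball, as is usual in oracle lower bounds~\cite{NY}. Draw the rows of $\xs$ independently from $\rho$. Let $\mathbb B$ be the centered ball of radius $R=q^{11/2}\log q$ in $\R^{n\times M}$, and put
\[
X=\Z^n\cap\conv(\mathbb B\cup\{\xs\}),\qquad X_0=\Z^n\cap\mathbb B .
\]
For every value of $\xs$, inequality~\eqref{width} gives
\[
\Lin\le\frac2n\big(R\,\E\|G\|+\E|\ip G{\xs}|\big)\le\frac{CR}{\sqrt{n\I}}=Cq^{-3}\log q .
\]
A competitive algorithm therefore has risk $o(q^{-2})$, uniformly in $\xs$.

Run the algorithm, within its budget of queries, on the same counts but with $\mathcal P_{X_0}$ as its oracle. Its replies $P_t$ and its output $\hat x_0$ depend only on $y$ and its internal randomness. Since $n\tau^2\le Cq^{11}$, Markov's inequality gives $\|\E[\xs\mid y]\|\le R/2$ with probability $1-o(1)$. Given such a $y$, the rows of $\xs$ are independent and bounded. As $\|P_t\|\le R$, Hoeffding's inequality bounds the conditional probability of $\ip{P_t}{\xs}\ge R^2$ by $e^{-cR^2}$. Hence, with probability $1-o(1)$, all of the at most $\exp(n^{1/3})$ replies satisfy $\ip{P_t}{\xs}<R^2$.

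On this event, $X$ and $X_0$ coincide near each $P_t$. Indeed, let $w\notin\mathbb B$ be close enough to $P_t$ that $\ip w{\xs}<R^2$. Then $\ip w{\cdot}$ is smaller than $\|w\|^2$ on $\mathbb B\cup\{\xs\}$, so $w\notin X$. Thus $P_t$ locally minimizes the distance to its query over $X$. By convexity it is the projection of the query onto $X$. Induction on $t$ shows that the true run also outputs $\hat x_0$.

Finally, let $\xs'$ be a fresh posterior draw given $y$. The pairs $(\hat x_0,\xs)$ and $(\hat x_0,\xs')$ have the same law. By~\eqref{sep} and the triangle inequality, $\|\hat x_0-\xs\|^2\ge nq^{-2}/4$ with probability at least $1/2-o(1)$. The average risk is therefore at least $cq^{-2}$, a contradiction. \qed

\subsubsection{Proof of part (b)}

From a competitive algorithm we build a test that contradicts Conjecture~\ref{conj}. The parameters are $k=n^{11/23}$, $p=n^9$ and $|S|=n^4$. Under the alternative, let $r_b\in[m]$ be the planted row of block $b$. We describe the test while analyzing it under the alternative, and treat the null last.

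\paragraph{Step 1: Gaussian entries.} Let $\kappa=1/\log n$. Let $\varphi_t$ be the density of $\mathcal N(t,1)$ conditioned on $[-\frac12\log n,\frac12\log n]$. For large $n$ we have $\varphi_\kappa\le2\varphi_0$. Replace each one in the input by a draw from $\varphi_\kappa$, and each zero by a draw from $2\varphi_0-\varphi_\kappa$. Planted entries now have law $\varphi_\kappa$, and all other entries have law $\varphi_0$. Removing the truncation costs $np\,e^{-c\log^2n}=o(1)$ in total variation. We may thus assume that block $b$ has become the $m\times p$ matrix
\[
N_b=\kappa\,e_{r_b}\mathbf 1_S^\top+\text{independent standard Gaussian entries}.
\]

\paragraph{Step 2: Counts and posterior samples.} Draw $y_1,\dots,y_n$ independently from the marginal law of $y$ in Lemma~\ref{l:post}. For each $i$, draw $z_i^{(1)},\dots,z_i^{(m)}$ independently from the posterior given $y_i$. Split the rays into $k$ blocks of size $m$. Let $U_b\in\R^{mM\times m}$ be the matrix whose $r$-th column stacks the vectors $z_i^{(r)}$ over the rays $i$ in block $b$.

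For the analysis only, let $\xs$ have row $z_i^{(r_b)}$ for each $i$ in block $b$. The rows of $\xs$, paired with the $y_i$, are independent copies of $(z,y)$.

Given $y$, the matrix $U_b-\E[U_b\mid y]$ splits into $M$ submatrices of size $m\times m$, one per material. Each has independent, centered, bounded entries. Its operator norm is therefore at most $C\sqrt m$, except with probability $Ce^{-m}$~\cite[Theorem 4.4.5]{Ver}.

The matrix $\E[U_b\mid y]$ has identical columns. Its squared operator norm is $m\sum_i\|\E[z_i^{(1)}\mid y_i]\|^2$, where the sum runs over block $b$. This sum has independent bounded terms and mean $m\tau^2\le C$. By Bernstein's inequality it is at most $\log^2n$, except with probability $e^{-c\log^2n}$. Hence, with probability $1-o(1)$,
\[
\max_b\|U_b\|_{\mathrm{op}}\le\beta:=2\sqrt m\log n .
\]
The test declares the null if this bound fails.

\paragraph{Step 3: The dictionary.} With fresh standard Gaussian matrices $N_b'\in\R^{mM\times p}$, form
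\[
\kappa^{-1}\big[U_bN_b+(\beta^2I-U_bU_b^\top)^{1/2}N_b'\big].
\]
Assemble the $l$-th columns of these $k$ matrices into $D_l\in\R^{n\times M}$. Condition on $y$, the $U_b$, the $r_b$ and $S$. The noise in each column has covariance $\varsigma^2I$, where $\varsigma=\beta/\kappa=2q^6\log^2n$. Therefore
\begin{equation}\label{ideal}
D_l=\mathbf 1\{l\in S\}\,\xs+\varsigma\,G_l,
\end{equation}
where the $G_l$ are independent standard Gaussian matrices. At a further cost of $o(1)$ in total variation, we may assume that~\eqref{ideal} always holds, with the $G_l$ independent of the conditioned variables. Then $y$ and the dictionary are independent given $\xs$. Consequently, given $\xs$ and the dictionary, the counts follow the Poisson model~\eqref{model} exactly.

Let $X$ be the set~\eqref{dict}. The average of the $D_l$ over $S$ differs from $\xs$ by Gaussian entries with standard deviation $\varsigma/n^2\le n^{-3/2}$. So with probability $1-o(1)$ we have $\xs\in X$ and $\max_l\|D_l\|_\infty\le\varsigma\log n$. This event depends only on $\xs$ and the dictionary. On it, \eqref{width} and the bound for a maximum of $p$ Gaussian variables give
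\[
\Lin\le\frac2n\,\E\max_l\ip G{D_l}+\frac2{n^2}\,\E\|G\|_1\le\frac{C\varsigma\log^{3/2}n}{\sqrt{n\I}}+\frac{C}{n\sqrt{\I}}\le Cq^{-5/2}\log^{7/2}q .
\]
Run the competitive algorithm on $(X,y)$, stopping it at its time bound. Its risk is $o(q^{-2})$. Hence $\|\hat x-\xs\|^2\le nq^{-2}/16$ with probability $1-o(1)$.

\paragraph{Step 4: Decoding.} Let $\hat r_b$ index the column of $U_b$ nearest to block $b$ of $\hat x$. By~\eqref{sep} and a union bound, with probability $1-o(1)$ any two columns of any $U_b$ are at squared distance at least $mq^{-2}$. A block with $\hat r_b\ne r_b$ then contributes at least $mq^{-2}/4$ to $\|\hat x-\xs\|^2$. There are thus at most $k/4$ such blocks.

The test declares the alternative if at least $n^4$ columns of the input have ones in at least $3k/4$ of the selected rows $\hat r_b$. Under the alternative, the columns in $S$ do so with probability $1-o(1)$.

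Under the null, fix a selection of rows. Each column meets the requirement independently, with probability at most $e^{-k/8}$. A union bound over all selections and all sets of $n^4$ columns bounds the error probability by $m^kp^{n^4}e^{-kn^4/8}=o(1)$. The test runs in polynomial time, which contradicts Conjecture~\ref{conj}. \qed

\section{Discussion}

The guarantee of EXACT extends to several materials exactly when the path lengths cannot be decorrelated from the detector response. When it extends, a reweighted variational inequality delivers it. Apart from Theorem~\ref{t:det} and Proposition~\ref{p:gap}(b), our arguments use only that $H$ is smooth and positive. The same alternative therefore holds for other multi-index models with a known vector-valued link.

Several questions remain. Our constants are not optimized, and we have not tested the method numerically. Assumptions~\ref{a:two} and~\ref{a:many} are only sufficient, so it would be useful to compute $\nu$ for calibrated scanners, especially for K-edge imaging with wide windows. Theorem~\ref{t:one} randomizes the window from ray to ray, whereas voltage switching changes it from view to view.

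Theorem~\ref{t:hard} concerns the worst convex prior. It does not rule out efficient methods when $\nu=0$ and the prior is, for example, a total variation ball. Finally, the hardness proof needs rays that rarely record two photons. For a stably invertible model with $\nu=0$, we do not know the exact dose per ray at which the computational gap closes.

\appendix

\section{Proof of statements in the main text}

We use the Sudakov--Fernique inequality in the following form~\cite[Theorem 2.2.3]{AT}. If two bounded Gaussian processes have the same mean function, and every increment of the first has at most the variance of the corresponding increment of the second, then the expected supremum of the first is at most that of the second.

\subsection{Proof of the claims in Example~\ref{e:lin}}\label{s:ex}

Let $G$ have rows $\|\xi_i\|g_i$. Maximizing over all $x\in\R^{d\times M}$ in~\eqref{lin} gives
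\[
\Lin\le\frac1n\E\|\Pi G\|^2=\frac Mn\sum_i\Pi_{ii}\,\E\|\xi_i\|^2,
\]
and $\sum_i\Pi_{ii}=\operatorname{rank}(A)$. Under Poisson noise, $\E\|\xi_i\|^2=\|H(z_i^\star)\|_1/\I\le1/\I$.

If $\|\xi_i\|\le\sigma$, Sudakov--Fernique lets us replace $\|\xi_i\|$ by $\sigma$. Maximize over the closed cone $\mathcal K$ generated by $A(X-\xs)$. This gives $\Lin\le\sigma^2\,\E\|\mathcal P_{\mathcal K}g\|^2/n$ for a standard Gaussian matrix $g$. The last expectation is the statistical dimension of $\mathcal K$. \qed

\subsection{Proof of Proposition~\ref{p:gap}}\label{s:gap}

\paragraph{Part (a).} Put $\Delta_i=H(z_i(\hat x))-H(z_i^\star)$ and $Q=\|\hat x-\xs\|_\Sigma^2$. Stability and the optimality of $\hat x$ give
\[
c^2Q\le\frac1n\sum_i\|\Delta_i\|^2\le\frac2n\sum_i\ip{\xi_i}{\Delta_i}.
\]
Hence $Q\le\frac{4}{c^2n}\sum_i\ip{\xi_i}{\Delta_i}-Q$. Apply Lemma~\ref{l:comp} with $\phi_i=4c^{-2}(H-H(z_i^\star))$.

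\paragraph{Part (b).} Choose two disjoint closed ranges of directions in the open positive quadrant. Pick $\mu_1,\mu_2,\mu_3$ with directions in the first range, that of $\mu_1$ lying strictly between the other two. Take $w\perp\mu_1$ with $\ip w{\mu_2}>0>\ip w{\mu_3}$, and put
\[
v_1=\mu_1,\qquad v_2=w-\epsilon\mu_1,\qquad v_3=-w-\epsilon\mu_1 .
\]
The origin is interior to $\conv(v_1,v_2,v_3)$. With $\mu_0=0$ and $\epsilon>0$ small,
\begin{equation}\label{chain}
\ip{v_j}{\mu_j-\mu_l}>0\qquad\text{whenever }0\le l<j .
\end{equation}
Construct $\mu_4,\mu_5,\mu_6$ and $v_4,v_5,v_6$ in the same way in the second range. Then multiply $\mu_4,\mu_5,\mu_6$ by a large common factor, leaving the $v_j$ unchanged. Now~\eqref{chain} holds for all $j\le6$.

Set $\psi_0=0$ and define affine functions recursively by
\[
\psi_j(\mu)=1+\max_{l<j}\psi_l(\mu_j)+\theta_j\ip{v_j}{\mu-\mu_j}.
\]
By~\eqref{chain}, we can take $\theta_j>0$ so large that $\psi_j(\mu_l)<\psi_l(\mu_l)$ for all $l<j$. Then for each $l\in\{0,\dots,6\}$, the unique largest of these functions at $\mu_l$ is $\psi_l$.

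For $t>0$, let $\rho$ put mass proportional to $e^{t\psi_j(0)}$ at $z_0-t\nabla\psi_j$, for $0\le j\le6$. Choose $z_0$ so that all seven points are positive, and let $\Z$ be a box containing them. Tilting $\rho$ by $e^{-\ip{\mu_l}z}$ gives masses proportional to $e^{t\psi_j(\mu_l)}$. These concentrate on $j=l$ as $t\to\infty$. The tilted means $m_l$ therefore satisfy $(m_l-m_0)/t\to-\theta_lv_l$ for $l\ge1$.

The vector $\Cov_\rho(z,e^{-\ip{\mu_l}z})$ is a positive multiple of $m_l-m_0$. For large $t$, the origin is thus interior to the convex hull of these covariances, both over $l\in\{1,2,3\}$ and over $l\in\{4,5,6\}$. Fix such a $t$. We can choose positive weights $s_{1,l}$ on the first triple and $s_{2,l}$ on the second so that $\Cov_\rho(z,H(z))=0$. Hence $\nu=0$.

It remains to check stability. The gradient of $-\log H_\omega$ lies in the convex hull of triple $\omega$. So $\log H(z')-\log H(z)=N(z-z')$, where the two rows of $N$ lie in the two convex hulls. Because the ranges of directions are disjoint, $N$ belongs to a compact set of invertible matrices. The entrywise logarithm is Lipschitz on $H(\Z)$, so $H$ is stably invertible. \qed

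\section{Proof of auxiliary lemmas}\label{s:aux}

\subsection{Proof of Lemma~\ref{l:comp}}

Write $Q(x)=\|x-\xs\|_\Sigma^2$. Let $\varepsilon_i$ be independent signs and $\zeta_i$ independent standard Gaussian variables. Symmetrize with an independent copy of the noise, assigning half of $Q$ to each copy. The expectation in the lemma is then at most
\[
\E\sup_x\Big\{\frac2n\sum_i\varepsilon_i\ip{\xi_i}{\phi_i(z_i(x))}-Q(x)\Big\}\le\E\sup_x\Big\{\frac{\sqrt{2\pi}}n\sum_i\zeta_i\ip{\xi_i}{\phi_i(z_i(x))}-Q(x)\Big\}.
\]
The inequality is Jensen's, using $\E|\zeta_i|=\sqrt{2/\pi}$.

Condition on the noise. Since $|\ip{\xi_i}{\phi_i(z)-\phi_i(z')}|\le\ell\|\xi_i\|\|z-z'\|$, Sudakov--Fernique bounds the right side by
\[
\E\sup_{u\in X-\xs}\big\{2tN(u)-\|u\|_\Sigma^2\big\},\qquad N(u)=\frac1n\sum_i\|\xi_i\|\ip{g_i}{u^\top a_i},\qquad t=\ell\sqrt{\pi/2}\ge1 .
\]
The expression in braces equals $t^2\{2N(u/t)-\|u/t\|_\Sigma^2\}$, and $u/t\in X-\xs$ by convexity. The expectation is thus at most $t^2\Lin\le2\ell^2\Lin$. \qed

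\subsection{Proof of Lemma~\ref{l:samp}}

We adapt the chaining argument of~\cite{RV}. For $u\in\Z-z_i^\star$, let
\[
Q_{i\omega}(u)=-B(z_i^\star+u)\,e_\omega e_\omega^\top J(z_i^\star,z_i^\star+u).
\]
These matrix functions are uniformly bounded and Lipschitz. We may assume that $A(x-\xs)\ne0$. Write $A(x-\xs)=rV$ with $r>0$ and $\|V\|=1$. The rows $v_i$ of $V$ satisfy $\|v_i\|\le\sqrt h\le1$ and $r\|v_i\|\le C$, so $r\le C\sqrt n$. Put $\Phi_{i\omega}=v_i^\top Q_{i\omega}(rv_i)v_i$.

The lemma asserts that $K\sum_i\Phi_{i\omega_i}\ge\nu/4$. The mean of this sum is $\sum_{i,\omega}\Phi_{i\omega}$, which is at least $\nu/2$ by~\eqref{gain}. It therefore suffices to bound
\[
Y(\Phi)=K\sum_i\Phi_{i\omega_i}-\sum_{i,\omega}\Phi_{i\omega}
\]
by $\nu/4$ in absolute value, over the set $\mathcal T$ of all arrays $\Phi$ that arise. We add the zero array to $\mathcal T$. By Hoeffding's inequality, $Y$ has sub-Gaussian increments with respect to $C\|\Phi-\Phi'\|$. Also $\|\Phi\|^2\le C\sum_i\|v_i\|^4\le Ch$.

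For two pairs $(r,V)$ and $(r',V')$,
\[
|\Phi_{i\omega}-\Phi'_{i\omega}|\le C\|v_i\|^2\big(r\|v_i-v_i'\|+|r-r'|\big)+C(\|v_i\|+\|v_i'\|)\|v_i-v_i'\|.
\]
Using $r\|v_i\|\le C$ and summing squares, we get
\[
\|\Phi-\Phi'\|\le C\big(\max_i\|v_i-v_i'\|+|r-r'|\big).
\]

The dual Sudakov inequality~\cite[Section 3.3]{LT} states that a Euclidean unit ball has a $\delta$-cover in a norm $\|\cdot\|_*$ of logarithmic size at most $C(\E\|g\|_*/\delta)^2$, where $g$ is standard Gaussian. Apply it in the space $\{Ax:x\in\R^{d\times M}\}$ with the largest row norm. The rows of $g$ have laws $\mathcal N(0,\Pi_{ii}I_M)$, so $\E\|g\|_*\le C\sqrt{h\log n}$. Combine this with the volumetric bound and a grid for $r$. For $\delta\le C\sqrt h$, the covering numbers of $\mathcal T$ satisfy
\[
\log N(\mathcal T,\delta)\le C\min\big\{h\delta^{-2}\log n,\ n\log(C/\delta)\big\}+\log(Cn/\delta).
\]
Use the second term of the minimum for $\delta<1/n$ and the first term otherwise. Since $h\ge1/n$, the entropy integral $\int_0^\infty\sqrt{\log N(\mathcal T,\delta)}\,d\delta$ is at most $C\sqrt h\log^{3/2}n$.

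By Dudley's inequality~\cite[Theorem 8.1.6]{Ver}, with probability at least $1-2e^{-t^2}$, the quantity $\sup_{\mathcal T}|Y|$ is at most a constant times the sum of this integral and $t\operatorname{diam}\mathcal T$. Taking $t^2=10\log n$ gives $\sup_{\mathcal T}|Y|\le C\sqrt h\log^{3/2}n$. This is at most $\nu/4$ when $h\le c/\log^3n$. \qed

\subsection{Proof of Lemma~\ref{l:post}}

Let $u=z-\E z$ and let $p_z(y)$ be the Poisson mass function. Then
\[
\tau^2=\sum_y\frac{\|\E[u\,p_z(y)]\|^2}{\E\,p_z(y)} .
\]
For $y=0$ we have $p_z(0)=1+O(\I)$ and $p_z(0)\ge e^{-1}$. Since $\E u=0$, this term is $O(\I^2)$.

For $y=e_\omega$ we have $p_z(y)=\I H_\omega(z)+O(\I^2)$ and $p_z(y)\ge c\I$. This term is at most $C(\I\|\Cov_\rho(z,H_\omega(z))\|^2+\I^3)$.

The remaining outcomes contain at least two photons and have total probability at most $\I^2$. As $u$ is bounded, together they contribute $O(\I^2)$. \qed

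\end{document}
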